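# Undecidability in an analog approach to constraint satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analog solver of Ercsey-Ravasz and Toroczkai [1,2] attacks Boolean satisfiability by gradient descent on an energy whose clause weights grow while the clauses are violated. Its trajectories have been argued to reach a solution from almost every start, at an exponential escape rate that measures the hardness of the formula. Here we prove that this flow can run an arbitrary computer program. We construct one formula, with clauses of unequal lengths, that is satisfied by setting every variable to FALSE. The input of a universal machine is encoded in its integer initial weights or, equivalently, in the number of times each clause is repeated. For 99% of the initial spin values, the trajectory converges to a solution if the machine halts, and never visits the orthant of a solution otherwise. For such formulae it is therefore undecidable whether the solver succeeds with probability at least 0.99 or at most 0.01. In the first case, its median analog search time is bounded by no computable function. These are worst-case results and do not concern random $k$-SAT.

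---

Boolean satisfiability (SAT) asks for values of $N$ Boolean variables that make $M$ given clauses true, a clause being a disjunction of variables or their negations. The problem is NP-complete, but it is finite: $2^N$ trials always settle it. Analog approaches replace the trials by the motion of a continuous-time system. They raise two questions: whether the motion ends at a solution, and how long it takes.

Ercsey-Ravasz and Toroczkai [1] introduced a solver of this kind, for which analog circuits have since been designed [3]. Each variable becomes a spin $s_i\in[-1,1]$, with $-1$ standing for FALSE. Let $c_{mi}$ be $1$, $-1$ or $0$ according as variable $i$ is direct in, negated in or absent from clause $m$. Let $k_m$ be the length of that clause. With

$$K_m(\mathbf s)=2^{-k_m}\prod_{i=1}^N(1-c_{mi}s_i),\qquad V(\mathbf s,\mathbf a)=\sum_{m=1}^M a_mK_m(\mathbf s)^2,$$

the dynamics is

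$$\frac{d\mathbf s}{dt}=-\nabla_{\mathbf s}V, \tag{1}$$

$$\frac{da_m}{dt}=a_mK_m,\qquad a_m(0)>0. \tag{2}$$

Ref. [1] is formulated for $k$-SAT. The normalization above, which admits clauses of unequal lengths, is the one its authors give in [2]. We say that a trajectory *finds a solution* when a *rounding* of $\mathbf s(t)$, that is, a nearest vertex of $\mathcal H_N=[-1,1]^N$, satisfies the formula. For a given formula and $a_m(0)=1$, let $p(t)$ be the fraction of starting points in $\mathcal H_N$ that have not found a solution by time $t$.

Simulations and analytical arguments in [1,2] led to the following picture for satisfiable formulae. Almost every trajectory finds a solution, after a transient that may be chaotic. The fraction $p(t)$ decays exponentially, at a rate that measures the hardness of the formula. On the random ensembles tested, the analog search time is polynomial in $N$. The first assertion has been challenged numerically: trapping at the centre of the cube was seen for unsatisfiable formulae in [4], and for satisfiable XORSAT formulae by Pershin and Nguyen [5]. These observations leave open whether the failures of the solver can be recognized, and whether it is fast when it succeeds.

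Here we show that in general neither is the case. A *two-counter machine* is a finite program acting on two nonnegative integers, its input being their initial values. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Minsky showed that some such machine is universal, so that the set of inputs on which it halts is undecidable [6].

**Theorem.** *Fix a two-counter machine and $0<q<1$. There exist*

- *a formula, with clauses of unequal lengths, that is satisfied by the all-FALSE assignment,*
- *an open set $\mathcal U\subset\mathcal H_N$ of relative volume at least $1-q$, and*
- *a computable map from inputs of the machine to positive integer vectors $\mathbf a(0)$,*

*such that for every input and every $\mathbf s(0)\in\mathcal U$ the trajectory of (1)–(2) behaves as follows.*

*(i) If the machine halts after $T$ instructions, then $\mathbf s(t)$ converges to a point where every $K_m$ vanishes. It finds a solution, but not before time $T$.*

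*(ii) If the machine does not halt, the trajectory never finds a solution.*

A clause with integer initial weight $a$ acts exactly as $a$ copies of it with initial weight 1. The theorem therefore applies to the usual way of running the solver, with unit weights and random spins.

**Corollary.** *Let $a_m(0)=1$, and allow clauses of unequal lengths. There is an $N$ such that, among satisfiable formulae $F$ on $N$ variables with repeated clauses allowed:*

*(a) no algorithm distinguishes those with $p(\infty)\le0.01$ from those with $p(\infty)\ge0.99$;*

*(b) for every computable function $T(F)$, some $F$ has $p(\infty)\le0.01$ and $p(T(F))\ge0.99$.*

*Moreover, if $N$ may vary:*

*(c) even for satisfiable formulae without repeated clauses, it is undecidable whether the trajectory from a given rational point finds a solution.*

By (b), there is no general bound $p(t)-p(\infty)\le re^{-\lambda t}$ with positive rationals $r,\lambda$ computable from the formula. The long transients have nothing to do with the difficulty of the formula, which is solved by inspection.

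Universal computation by dynamical systems goes back at least to Moore [7] and Branicky [8]. It is known for polynomial differential equations [9], in forms robust to perturbation [9,10], and for Euler flows [11] and replicator equations [12]. Those constructions exploit considerable freedom in choosing the vector field. In (1)–(2) one chooses only the clauses, the spins follow a gradient, and the weights can only increase. Gradient-like Hopfield networks can simulate convergent computations with bounded memory [13], whereas here a fixed system runs forever with unbounded memory.

The construction stores its memory in the growth that was meant to remove traps. The finite control of the machine is held in bistable groups of spins, called *latches*. Each running state is forbidden by one slowly growing clause, its *charger*. The charger displaces the spins slightly from their corner, so that the latch weights grow at a constant exponential rate. Much lighter groups of clauses, the *timers*, grow at rates that can be prescribed separately in each state. When a timer catches up with the latches, it flips one of them. The logarithmic distances between timers and latches thus serve as unbounded registers. The halting state has no charger and is a solution.

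The formula is very large and has very long clauses. We do not prove the theorem for 3-SAT or for clauses of equal length, and it does not contradict the measurements of [1] on random formulae. It shows that an explanation of those measurements must use properties of the formulae tested, since no such guarantee follows from the form of (1)–(2) alone.

### Methods

The proofs use no numerical computation, and the only result quoted is Minsky's. An energy inequality shows that, outside a very small set of times, the spins are almost at a critical point of $V$. The fast jumps are treated by barrier arguments. Each transition changes the registers by the intended amount up to a bounded error, and geometric growth of the registers makes the relative errors summable.

Computing with variables of piecewise constant slope is a known idea from hybrid systems [14,15]. Our timer automata also resemble the "Waterfall Model" [16]. The main work here is to realize such an automaton in (1)–(2).

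## Supplementary Information

Sects. A and B construct the formula. Sects. C–G show that its flow executes one step of a timer automaton. Sect. H programs the automaton, and sect. I treats random initial conditions.

### A. Trees and adjustable growth rates

Put $x_i=(1+s_i)/2$. The clause functions are then exactly the products of factors $x_i$ or $1-x_i$ in distinct variables, and we identify a clause with its function. Equation (1) becomes $\dot x=-\frac14\nabla V$. Call $a_mK_m^2$ the *energy* of clause $m$. If $u$ is $x_i$ or $1-x_i$, then

$$2\dot u=\sum_{K_m\text{ has factor }1-u}\frac{a_mK_m^2}{1-u}\;-\sum_{K_m\text{ has factor }u}\frac{a_mK_m^2}{u}. \tag{3}$$

A *tree* is a rooted binary tree with a new variable $w$ at each internal node, the two edges below it being labelled $w$ and $1-w$. Let $\pi_l$ be the product of the labels on the path to leaf $l$, so that $\sum_l\pi_l=1$. For $\beta_l>0$, the function $W=\sum_l\beta_l\pi_l^2$ has minimum $W^*=(\sum_l1/\beta_l)^{-1}$, attained at $\pi_l^*=W^*/\beta_l$.

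**Lemma 1.** *If the tree has $L$ leaves and $1\le\beta_l\le H$, then $|\pi_l-\pi_l^*|\le C(L,H)|\nabla W|$ throughout the cube.*

*Proof.* Write $W=w^2W_1+(1-w)^2W_2$, where $w$ is the root variable and $1/L\le W_1,W_2\le H$. Then $w=W_2/(W_1+W_2)+O(|\nabla W|)$. The claim is trivial unless $|\nabla W|$ is small, and then $w$ and $1-w$ are bounded below. Hence $|\nabla W_1|$ and $|\nabla W_2|$ are $O(|\nabla W|)$. By induction the leaf products of both subtrees are within $O(|\nabla W|)$ of their optimal values. The same then holds for $W_1$, $W_2$ and $w$. ∎

To *expand* a clause $g$ is to replace it by the $L$ clauses $g\pi_l$ of a new tree. An assignment satisfies all of these exactly when it satisfies $g$. If their weights are $\alpha_l$, their total energy is $ag^2$, where $a=\sum_l\alpha_l\pi_l^2$. For use in sect. I, we allow an extra force $\varphi(t)$ in the equations of the tree variables.

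**Lemma 2.** *For every $\eta>0$ there is $\zeta=\zeta(L,\eta)>0$ with the following property. Suppose that initially $|\pi_l-1/L|$, $|\log(\alpha_l/\alpha_{l'})|$ and $a^{-1/2}$ are at most $\zeta$. Suppose that $\int_0^Ta^{-1/2}$, $\int_0^T|\varphi|$ and $\sup|\varphi|$ are at most $\zeta$ as well. Then on $[0,T]$, however $g(t)$ varies,*

$$\frac{d}{dt}\log a=\frac gL+\chi\le2,\qquad\int_0^T|\chi|\le\eta .$$

*Proof.* Constants depend only on $L$. Let $\Delta=\max\log\alpha_l-\min\log\alpha_l$, and work while $\Delta\le1$. Then $\min\alpha_l/L\le a\le3\min\alpha_l$, and

$$\frac{\dot a}{a}=g\sum_l\pi_l\,\frac{\alpha_l\pi_l^2}{a}-\frac{g^2|\nabla a|^2}{4a}+O(|\varphi|). \tag{4}$$

On $[k,k+1]$ the $\alpha_l$ change by a bounded factor, so (4) gives $\int g^2|\nabla a|^2\le Ca(k)$ there. Lemma 1 and the Cauchy–Schwarz inequality give $\int g|\pi-\pi^*|\le Ca(k)^{-1/2}$. The sum of these bounds over $k$ is $O(\zeta)$.

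Since $\frac d{dt}\log\alpha_l=g\pi_l$ and $\pi_l^*\propto1/\alpha_l$, we have $\dot\Delta\le-g\Delta/C+2g|\pi-\pi^*|$. Thus $\Delta=O(\zeta)$, so the condition $\Delta\le1$ persists. Also $\int g\Delta=O(\zeta)$, and hence $\int g|\pi_l-1/L|=O(\zeta)$.

Both the first term of (4) and $\frac d{dt}\log\alpha_1$ therefore equal $g/L$ up to errors of absolute integral $O(\zeta)$. Finally, $\log(a/\alpha_1)$ starts at $-\log L+O(\zeta)$ and never falls below $-\log L-O(\zeta)$. So the second term of (4), which has one sign, also has integral $O(\zeta)$. ∎

We may therefore give each clause a positive rational *rate* $r_m$. Choose an integer $R$ such that every $L_m=R/r_m$ is an integer at least 2, and expand clause $m$ with $L_m$ leaves. Measure time in units of $R$, and multiply the weights by $R$. As long as Lemma 2 applies, the variables and clauses before expansion obey

$$\dot x=-\tfrac14\nabla V+\varphi,\qquad\frac d{dt}\log a_m=r_mK_m+\chi_m\le2R,\qquad\int\sum_m|\chi_m|\,dt\le\eta . \tag{5}$$

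We work with (5), assuming $|\varphi|\le e^{-t}(\max_ma_m)^{-4}$. The hypotheses of Lemma 2 are checked in sect. H, and the bound on $\varphi$ in sect. I.

### B. Timer automata and their formulae

For a small rational $\delta>0$, put

$$\kappa=\delta(1-\delta),\quad\gamma=\frac{0.95\,\kappa}{\delta^2},\quad\frac1{f_{\max}}=\frac1{\gamma(1-\delta)^2}+\delta^{10},\quad P=10\Big(\frac{f_{\max}}\kappa-1\Big).$$

Then $\delta^{-2}\le P\le10\delta^{-2}$. A *timer automaton* consists of the following data, where $j_0$ is a constant independent of $\delta$.

- There are at most $\delta^{-1/3}$ bits. One of them, the *null bit*, is always 0. A *state* assigns values to the bits.
- There is a set $Q$ of at most $\delta^{-4}$ nonzero *running* states. Each $\sigma\in Q$ has a set $J(\sigma)$ of at most $j_0$ bits, including the null bit. No other state of $Q$ agrees with $\sigma$ on all of $J(\sigma)$.
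- There are finitely many *timers*. Each timer $\tau$ has a bit other than the null bit, and is *armed* when that bit has a specified value.
- For each $\sigma\in Q$, each timer has a rational *speed* $\rho(\tau,\sigma)\in\{1\}\cup[-P,-1]$. The speed is 1 if $\tau$ is unarmed in $\sigma$.

In the intended behaviour, each timer has a positive *lag* that changes at its speed. When the lag of a timer of speed $-P$ reaches zero, that timer *fires* and flips its bit.

For each bit $j$ take a *latch* of $d=20$ variables $x_{j,1},\dots,x_{j,d}$. The total number $\nu$ of latch variables is at most $\delta^{-1/2}$. The *displacement* of a variable $x_i$ of latch $j$ from a state $\sigma$ is $\xi_i=|x_i-\sigma_j|$. Let $x^\sigma$ be the point where all displacements from $\sigma$ equal $\delta$. The formula has three kinds of clauses.

**Holders.** These are the clauses $x_{j,k}(1-x_{j,k+1})$, with $k$ taken modulo $d$ and with rate 1. In displacements they read $\xi_i(1-\xi_{i+})$, where $i\mapsto i+$ permutes each latch cyclically and has inverse $i\mapsto i-$. Their weights are denoted by $b_i$.

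**Chargers.** For each $\sigma\in Q$ there is the clause $\prod_i(1-\xi_i)$, with displacements taken from $\sigma$. It has rate $\kappa(1-\delta)^{-\nu}$ and weight $c_\sigma$. At $x^\sigma$, this charger and all holders have $r_mK_m=\kappa$.

**Timer clauses.** Let $g_\tau$ be $x_{j,1}x_{j,2}$ or $(1-x_{j,1})(1-x_{j,2})$, according as $\tau$ is armed when its bit $j$ is 1 or 0. Let $h_\sigma$ be the product of the displacements from $\sigma$ of all variables in the latches of $J(\sigma)$. Give $\tau$ a new variable $w$ and a new tree with leaves indexed by $Q$. Its clauses are

- the *trigger* $g_\tau w$, with rate $\gamma$ and weight $a_\tau$;
- the *brakes* $h_\sigma(1-w)\pi_\sigma$ for $\sigma\in Q$, with rates $r_{\tau\sigma}$.

We choose the brake rates so that, for all $\sigma\in Q$,

$$\frac1{\gamma g_\tau(x^\sigma)}+\sum_{\sigma'\in Q}\frac1{r_{\tau\sigma'}h_{\sigma'}(x^\sigma)}=\frac1{f(\tau,\sigma)},\qquad f(\tau,\sigma)=\kappa\Big(1-\frac{\rho(\tau,\sigma)}{10}\Big). \tag{6}$$

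This is possible. The value required of the sum lies in $[\delta^{10},2/\delta]$, whether or not $\tau$ is armed. In the unknowns $1/(r_{\tau\sigma'}h_{\sigma'}(x^{\sigma'}))$, the linear system has unit diagonal and other entries at most $2\delta^{20}$. Its solution thus differs from its right side by $O(\delta^{15})$, and is positive and rational.

Every clause has a factor $x_i$ or $w$. For brakes, the null latch supplies it. Hence the all-FALSE assignment is a solution. On the other hand, an assignment is not a solution if some latch is nonconstant, or if the latches spell a state of $Q$.

### C. Ready states and good times

Put $B=\min_ib_i$, and define the lag of $\tau$ by $\ell_\tau=\log(B/a_\tau)$. Displacements now refer to the current state $\sigma$. We write $c=c_\sigma$, with $c=0$ if $\sigma\notin Q$. The trajectory is *ready* in $\sigma$ if:

- **(R1)** $\max\xi_i\le1/2$ and $V\le\varepsilon B$.
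- **(R2)** All $b_i\le2B$. The charger weights have sum at most $2\delta B$, and each is at least $B^{\lambda_0}$, where $\lambda_0=(\delta/2)^\nu/4$. Moreover $c\le\theta_0B/2$.
- **(R3)** $\sum_\tau a_\tau\le2\Theta B$ and all $a_\tau\ge B^{8/9}$. The weights within each timer differ by at most a factor $H$.

The constants are chosen in the following order.

1. $\Theta$ is the absolute constant of sect. F, and $\varepsilon$ is small in terms of $\Theta$ and $j_0$. From now on $C$ and $O(\cdot)$ depend only on $j_0$.
2. $\delta$ is small, and $H$ is determined by the automaton in sect. F.
3. $\theta_0$ is small, and then $\eta$ is much smaller. The constants $C_\delta$ and $O_\delta(\cdot)$ may depend on the automaton and, except where stated, on $\theta_0$.
4. $G$ is large. We write $o(1)$ for quantities that tend to 0 as $G\to\infty$.

**Proposition 3.** *Let the trajectory be ready in $\sigma$ at time $t_0$. Suppose that all lags are at least $G$, except possibly that of one unarmed timer $\tau_0$.*

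*(a) Suppose that $\sigma\in Q$, $\rho(\tau_1,\sigma)=-P$ and $S=\ell_{\tau_1}/P\ge G$. Suppose also that $\ell_\tau+\rho(\tau,\sigma)S\ge G$ for all $\tau\ne\tau_1$. Let $\sigma'$ be $\sigma$ with the bit of $\tau_1$ flipped. Then, after a time between 1 and $C_\delta\log B(t_0)$, the trajectory is ready in $\sigma'$, with lags*

$$\ell_\tau+\rho(\tau,\sigma)S+O_\delta(1).$$

*Meanwhile $\log B$ increases by at least 1, and no solution is found if $\sigma'\in Q$.*

*(b) If $\sigma\notin Q$, the trajectory converges to a point where all clauses vanish.*

By (R3), the hypotheses imply $B\ge e^{G}$. Call a time *good* if $|\nabla V|\le B^{2/3}$. By (5),

$$\dot V\le-\tfrac18|\nabla V|^2+2RV+2|\varphi|^2. \tag{7}$$

All weights will stay below $C_\delta B$. So in each unit interval the times that are not good have measure at most $C_\delta B^{-1/3}$, and $V$ gains only $o(B)$ between good times.

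In part (a) we follow the trajectory for a time at most $C_\delta\log B(t_0)$. Over this time, the times that are not good have measure $o(1)$, and errors of size $C_\delta B^{-1/9}$ have integral $o(1)$. Together with the $\chi_m$, they change logarithms of weights by $O(\eta)+o(1)$. Growth rates below are stated up to these errors.

The energy of a timer is $E_\tau=a_\tau g_\tau^2w^2+(1-w)^2W_\tau$, where the second term is the energy of its brakes. The identities

$$E_\tau=wa_\tau g_\tau^2-\tfrac12(1-w)\,\partial_wV=(1-w)W_\tau+\tfrac12w\,\partial_wV$$

show that at good times

$$E_\tau\le\min(a_\tau g_\tau^2,\,W_\tau)+B^{2/3}. \tag{8}$$

In each of the next four sections we assume some inequalities and show that they hold with room to spare. By continuity they then persist.

### D. Waiting for the charger

Let $\sigma\in Q$. We follow the trajectory from $t_0$ until $c/B=\theta_0$. Assume that $V\le2\varepsilon B$, and that all weights except $c$ stay within a factor 1.1 of their initial values. In this section $C_\delta$ does not depend on $\theta_0$.

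Let $\mu=\max\xi_i$. The holders give $\xi_i(1-\xi_{i+})\le\sqrt{2\varepsilon}$. So $\mu$ cannot climb to $1/2$, and $\mu\le3\sqrt\varepsilon$.

Every brake, every other charger and the trigger of $\tau_0$ have at least two displacement factors. Use the first bound in (8) for $\tau_0$. Use the second for the other timers, whose weights are $o(B)$. At good times the timers then have total energy at most $4\Theta B\mu^4+C_\delta B^{2/3}$. Applying (3) to the largest displacement gives

$$B\mu(1-\mu)^3\le c+4B\mu^2+4\Theta B\mu^4+C_\delta B^{2/3}.$$

Since $\varepsilon$ is small, at good times

$$\mu\le2c/B+C_\delta B^{-1/3}. \tag{9}$$

Thus $V\le C\theta_0B+o(B)$ at good times, and by (7) the assumption on $V$ persists.

Also, $\log c$ grows at rate at least $\delta/2$. So this stage lasts at most $C_\delta\log B$, and $\int\mu\le C_\delta\theta_0+o(1)$. Holders, brakes and other chargers have $K_m\le\mu$. By (8), triggers have $K_m\le(E_\tau/a_\tau)^{1/2}\le C_\delta(\mu+B^{-1/9})$ at good times. For small $\theta_0$, all weights except $c$ therefore change by less than a factor 1.05.

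Let $t_1$ be the last good time of this stage. At $t_1$ we have $0.9\,\theta_0\le c/B\le\theta_0$.

### E. Growth at the prescribed rates

Put $\theta_i=c/b_i$ and $\theta=c/B=\max\theta_i$. Write $V=V_0+V_1$, where $V_0$ is the energy of the holders and of the charger of $\sigma$. Let

$$\Psi=\theta^4\Big(\sum_{\tilde\sigma\ne\sigma}c_{\tilde\sigma}+\sum_{\tau\text{ unarmed}}a_\tau\Big)+\sum_{\tau\text{ armed}}a_\tau .$$

We follow the trajectory from $t_1$ until the armed triggers have total weight $\delta^6B$. Assume that

$$\theta_0/2\le\theta\le2\delta,\qquad b_i\le3B,\qquad\theta/4\le\xi_i\le2\theta,\qquad\Psi\le4\Theta B\theta^4. \tag{10}$$

Assume also that the weights within each timer differ by at most a factor $C_\delta$ and exceed $B^{8/9}/C_\delta$.

**E.1 The latch variables.** On the box $[0,4\delta]^\nu$, the Hessian of $V_0$ is $2\,\mathrm{diag}(b_i)+O(\nu\delta B)$ in operator norm. Its eigenvalues are therefore at least $B$. The signs of the derivatives on the faces show that the minimizer $\hat\xi$ is interior, so

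$$\hat\xi_i(1-\hat\xi_{i+})^2=(1-\hat\xi_i)\Big[\theta_i\prod_{j\ne i}(1-\hat\xi_j)^2+\frac{\theta_i}{\theta_{i-}}\hat\xi_{i-}^2\Big]. \tag{11}$$

Considering the largest coordinate gives $\max\hat\xi_i\le2\theta$, and then $\hat\xi_i=\theta_i(1+O(\sqrt\delta))$.

At time $t_1$, each clause of $V_1$ has two displacement factors or has weight $o(B)$. By (9), $|\nabla_\xi V_1|\le C_\delta B\theta_0^3+o(B)$, with $C_\delta$ independent of $\theta_0$. Hence $|\xi-\hat\xi|\le|\nabla V_0|/B\ll\theta_0$, and (10) holds at $t_1$.

At later good times, (8) and (10) give $V_1\le16\Psi+C_\delta B^{2/3}$ and $|\nabla_\xi V_1|\le8\sqrt\nu\,V_1/\theta$. Therefore

$$B|\xi-\hat\xi|\le|\nabla V_0|\le C\sqrt\nu\,\Psi/\theta+C_\delta B^{2/3}, \tag{12}$$

and $V-\min V_0\le|\nabla V_0|^2/B+V_1\le CB\theta^4$. Between good times $V-\min V_0$ gains at most $(\eta+o(1))B$. Since $V\ge\min V_0+\frac12B|\xi-\hat\xi|^2$, we get $|\xi-\hat\xi|\le C\theta^2$ at *all* times. Thus

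$$\xi_i=\theta_i(1+O(\sqrt\delta)),$$

which improves the third assumption in (10).

**E.2 Holders and chargers.** It follows that $\log c$ grows at rate $\delta(1+O(\sqrt\delta))$, and $\log b_i$ at rate $\theta_i(1+O(\sqrt\delta))$. So $b_i/b_j$ decreases whenever it exceeds 2, and each $\theta_i$ obeys an approximate logistic equation. This preserves the first two assumptions in (10), and gives $\theta\le\delta(1+O(\sqrt\delta))$. After an *onset* period of length $C_\delta$, all $\theta_i$ and $\xi_i$ equal $\delta(1+O(\sqrt\delta))$.

Unarmed triggers and the other chargers have logarithmic growth rate at most $0.96\,\theta$, while that of $B$ is at least $0.99\,\theta$. Their ratios to $B$ therefore decay exponentially. Armed triggers have weight $o(B)$ during the onset, and total weight at most $\delta^6B\ll\theta^4B$ after it. This preserves the bound on $\Psi$.

**E.3 The timers.** View a timer $\tau$ as a single tree with root $w$, whose leaves $l$ are its trigger and its brakes. Let $h_l$ be the latch part of leaf $l$, and let $h_l^*=h_l(x^\sigma)$. Put

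$$f=f(\tau,\sigma),\qquad u_l=\log\frac{a_lh_l^*}{r_l},\qquad\lambda_l=\frac f{r_lh_l^*},\qquad\psi=\max_l\Big|\log\frac{h_l}{h_l^*}\Big| .$$

By (6), $\sum\lambda_l=1$. Apply Lemma 1 with $\beta_l\propto a_lh_l^2$. At good times it gives $\pi_l=\pi_l^*+O_\delta(B^{-1/9})$. Substituting in (5), we find

$$\dot u_l=\frac{f\,e^{\psi_l}}{\sum_k\lambda_ke^{u_l-u_k}},\qquad\text{for some }|\psi_l|\le3\psi. \tag{13}$$

The denominator is at least 1 for the largest $u_l$ and at most 1 for the smallest. These two denominators have ratio $e^\Delta$, where $\Delta=\max u_l-\min u_l$. Hence $\Delta$ decreases at rate at least $1/C_\delta$ whenever $\Delta\ge6\psi+\delta$.

We always have $\psi\le C_\delta$, so $\Delta\le C_\delta$, with a constant independent of the one assumed. After the onset $\psi=O(\sqrt\delta)$, because $h_l$ has at most $dj_0$ factors. Lengthening the onset by $C_\delta$, we also get $\Delta=O(\sqrt\delta)$. From then on all weights of the timer have logarithmic growth rate $f(1+O(\sqrt\delta))$. As $f\ge0.9\,\kappa$, the assumptions on the timer weights persist.

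Moreover $|f-\kappa|\ge\kappa/10$. So after the onset each lag changes in a fixed direction, at rate at least $\kappa/20$. The lag of $\tau_1$ decreases, so the stage ends within time $C_\delta\log B(t_0)$. Each $a_\tau/B$ is bounded and varies exponentially, so

$$\int\Psi/B\;dt\le C_\delta. \tag{14}$$

**E.4 The errors are bounded.** Equation (11) has the solution $\hat\xi_i=\delta$ when all $\theta_i$ equal $\theta^*=\delta(1-2\delta)(1-\delta)^{2-2\nu}$. Put $z_i=\theta_i-\theta^*$, and let $\|\cdot\|$ be the maximum norm.

Write (11) as $\hat\xi_i=\theta_i+\Gamma_i$. Consider the convex set where all the $\theta_j$ and $\hat\xi_j$ are at most $4\delta$ and lie within a factor 8 of one another. On this set the gradient of $\Gamma_i$ has $\ell^1$ norm $O(\sqrt\delta)$. The mean value theorem gives $\hat\xi_i-\delta=z_i+O(\sqrt\delta)\|z\|$. Consequently

$$\dot z_i=\theta_i\big(-z_i+O(\sqrt\delta)\|z\|+O(|\xi-\hat\xi|)\big),$$

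and so $\frac d{dt}\|z\|\le-\|z\|/C_\delta+C|\xi-\hat\xi|$.

By (12) and (14), $\int|\xi-\hat\xi|\le C_\delta$. The integrals of $\|z\|$, of $\max|\xi_i-\delta|$ and of $\psi$ are therefore at most $C_\delta$, however long the stage lasts.

Let $t_2$ be the last good time of the stage, and put $T=t_2-t_1$. Integrating (5) for the holders, and (13) for the largest and smallest $u_l$, gives

$$\log\frac{B(t_2)}{B(t_0)}=\kappa T+O_\delta(1),\qquad\log\frac{a_\tau(t_2)}{a_\tau(t_0)}=f(\tau,\sigma)T+O_\delta(1). \tag{15}$$

So the lags have changed by $\rho(\tau,\sigma)\kappa T/10+O_\delta(1)$. The lag of $\tau_1$ is still positive, whence $\kappa T/10\le S+O_\delta(1)$. By the hypotheses of the proposition, every other armed timer then has lag at least $G-O_\delta(1)$. The stage is therefore ended by $\tau_1$, and $\kappa T/10=S+O_\delta(1)$.

At $t_2$, the trigger of $\tau_1$ has weight between $\delta^6B/2$ and $\delta^6B$. All other timers, and all chargers except that of $\sigma$, have weights $o(B)$.

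### F. The flip

Write $a$, $w$ and $W$ for the quantities $a_\tau$, $w$ and $W_\tau$ of $\tau_1$. Let $y_k=1-\xi_k$ be the variables of its latch. Index them so that the holders are $y_k(1-y_{k+1})$ and the trigger is $y_1y_2w$. They start near 1, and we must bring them near 0.

First consider the compact set of $y\in[0,1]^d$ satisfying

$$(1-y_k)y_{k-1}^2\ge y_k(1-y_{k+1})^2\quad\text{for all }k. \tag{16}$$

If one coordinate is 1, all are. Otherwise, if one coordinate is 0, all are. Applying (16) to the largest coordinate shows that the origin is an isolated point of the set. So at all its other points, every coordinate is at least some absolute constant $2\varepsilon_0$. We put $\Theta=10\varepsilon_0^{-3}$.

Choose $\varepsilon_1\gg\varepsilon_2\gg\varepsilon_3$ small in terms of $\varepsilon$ and $\Theta$, and independent of $\delta$. We follow the trajectory from $t_2$ until $\max y_k=\varepsilon_1$, for a time at most $\sqrt\delta$. Throughout, $b_i=B(1+O(\sqrt\delta))$ and $c=\delta B(1+O(\sqrt\delta))$, and the weights that were $o(B)$ remain so. Put $I=(1-w)W$, and assume that

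$$a\le\Theta B,\qquad I\le3\Theta B,\qquad y_k\ge\varepsilon_2,\qquad\xi_i\ge\varepsilon_3\delta\ \text{ for all }i. \tag{17}$$

Assume also that $\xi_i\le2\delta$ outside the latch of $\tau_1$. All this holds at the good time $t_2$.

**The brakes stay weak.** At $t_2$ we have $\Delta,\psi=O(\sqrt\delta)$, and the sum over brakes in (6) equals $\delta^{10}$. So the minimum of $W$ over the tree variables is at least $a\delta^{-10}/(2\gamma)\ge\delta^{-3}B/C$. By (17), no latch factor can afterwards fall by more than a constant factor. Hence $W\ge\delta^{-3}B/C$ throughout.

It follows that $1-w=I/W=O(\delta^3)$, and that the brakes have energy $I^2/W=O(\delta^3B)$. By (3), their force on any latch variable is $O(\delta^2B)$.

All latch variables thus move at speed $O(B)$. The gradient motion of the tree variables only decreases $W$, so $\dot W\le CBW/\delta$. Since $2\dot w=I-awy_1^2y_2^2+o(1)$,

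$$\dot I\le\tfrac12W(\Theta B+1-I)+CBI/\delta .$$

As $W\gg B/\delta$, we conclude that $I\le2\Theta B$.

**The displacements.** By (3), every displacement satisfies

$$2\dot\xi_i\ge\tfrac12\varepsilon_2^{2d}\delta B-2B\xi_i-O(\delta^2B).$$

The right side is positive at $\xi_i=\varepsilon_3\delta$. Outside the latch of $\tau_1$ we also have $2\dot\xi_i\le1.1\,\delta B-0.9\,B\xi_i$, which is negative at $\xi_i=2\delta$. So both bounds on the displacements persist.

**The latch falls as a whole.** Its equations are

$$\frac{2\dot y_k}B=(1-y_k)y_{k-1}^2-y_k(1-y_{k+1})^2-p_ky_k+O(\sqrt\delta). \tag{18}$$

Here $p_1=aw^2y_2^2/B$, $p_2=aw^2y_1^2/B$, and the other $p_k$ vanish.

Suppose that $y_{k-1}(t)\ge u$, for a constant $u>0$. Then $y_{k-1}\ge u/2$ during the preceding time $u/(CB)$, where $C$ depends only on $\Theta$. On that interval $2\dot y_k/B\ge u^2/5-(\Theta+2)y_k$. Hence $y_k(t)\ge u^3/C$. If the interval reaches back to $t_2$, then $y_k(t)\ge1/3$ anyway. Starting from $u=\varepsilon_1$ and going once around the latch, we get $y_k\ge2\varepsilon_2$ for a suitable $\varepsilon_2$.

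**The latch does fall.** At good times the left side of (18) is $o(1)$, so (16) holds up to $O(\sqrt\delta)$. Since $\max y_k\ge\varepsilon_1$ and $\delta$ is small, compactness gives $y_k\ge\varepsilon_0$ for all $k$. Equation (18) with $k=1$ then gives $a\le8\varepsilon_0^{-3}B$. So the assumption $a\le\Theta B$ persists.

At the same times, $\log a$ grows at rate $\gamma y_1y_2w\ge1/(C\delta)$. As $a$ starts above $\delta^6B/2$, this can last only a time $O(\delta\log(1/\delta))$, which is less than $\sqrt\delta$. Therefore $\max y_k$ reaches $\varepsilon_1$, at a time $t_3$.

**The trajectory is ready in $\sigma'$.** At $t_3$ we have $V\le(2d\varepsilon_1^2+\Theta\varepsilon_1^4+O(\delta))B$, which gives (R1). The upper bounds on weights in (R2) and (R3) have already been shown.

The lower bounds follow from (15), because $T$ is large. Indeed $f\ge0.9\,\kappa$, and after the onset every charger has logarithmic growth rate at least $\kappa(\delta/2)^\nu$.

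Finally, every timer has $\Delta\le1$ at $t_2$, and each weight then changes by at most a factor $e^{2R+1}$. This determines $H$, independently of $\theta_0$. It also shows that the flip changes the lags by $O_\delta(1)$.

On $[t_0,t_3]$, any rounding of the latches spells $\sigma$ or $\sigma'$, or leaves one latch nonconstant. So it is not a solution if $\sigma'\in Q$. This proves Proposition 3(a). ∎

### G. Halting

Let $\sigma\notin Q$. Assume that $V\le2\varepsilon B$, and that all weights stay within a factor 1.1 of their values at $t_0$. As in sect. D, $\mu\le3\sqrt\varepsilon$.

Let $\Phi=\sum u^2$, where $u$ runs over the displacements and over the variables $w$ of the armed timers. By (3), a clause of energy $E$ contributes $-E$ to $\dot\Phi$ for each factor $u$, and $Eu/(1-u)$ for each factor $1-u$. Thus:

- a holder or an armed trigger contributes at most $-E/2$;
- a clause of an unarmed timer contributes at most 0, since it has two displacement factors and at most $dj_0$ latch factors;
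- the brakes of an armed timer contribute at most $W_\tau=o(B)\mu^4$;
- the chargers together contribute $O(\nu\delta B\mu^2)$.

Hence $\dot\Phi\le-B^{8/9}\Phi/8+C_\delta|\varphi|$.

Every clause satisfies $K_m\le\sqrt\Phi$. So during the first unit of time $\int K_m=o(1)$, and by (5) the assumptions persist.

After that we no longer need Lemma 2. Every variable of the expanded formula, and the logarithm of each of its weights, changes at speed at most $C_\delta B\sqrt\Phi+|\varphi|$. This has integral $o(1)$ over $[t_0+1,\infty)$. So the assumptions persist forever, the trajectory converges, and all clauses vanish at the limit. This proves Proposition 3(b). ∎

### H. Programming the timers

Call the number $S$ of Proposition 3 the *length* of a step. Any speed not specified below is 1.

**Operations.** A *register* is a pair of timers with private bits, each armed when its bit is 0. Its value is the difference $\ell^+-\ell^-$ of their lags. There are two operations.

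- To *test* a register, give both of its timers speed $-P$. The one that fires reveals the sign of the value. No value changes.
- To *read* a register of positive value $X$, first test it. In the next state, give the remaining timer speed $-P$. It fires after a step of length $X/P$, and the value becomes $-X/P$.

During the second step of a read, we can add $\lambda X$ to any other register, for any rational $\lambda$ with $0.1\le|\lambda|\le1$. It suffices to give the appropriate timer of that register the speed $1-|\lambda|P$.

**Counters.** Represent counter values $n_1,n_2$ by numbers $v_0,v_1,v_2$ with $v_i=4^{n_i}v_0$ for $i=1,2$. Initially $v_0=\Lambda$, a large integer. Put $\alpha=1/(8P)$. We use registers with the intended values

$$X_i=v_i,\qquad Y_{ik}=-\alpha v_i\quad(i=0,1,2;\ k=1,\dots,20),\qquad Z_i=\frac{v_i-2v_0}{20}\quad(i=1,2).$$

Testing $Z_i$ decides whether $n_i=0$. The following operations multiply $v_i$ by 4.

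1. Read $X_i$, adding $(\frac12+\alpha)X_i$ to every $Y_{ik}$. At the same time add $\frac3{20}X_i$ to $Z_i$ if $i\ne0$, or add $-\frac3{10}X_0$ to $Z_1$ and $Z_2$ if $i=0$.
2. Read each $Y_{ik}$ in turn, adding $\frac1{10}(4+1/P)Y_{ik}$ to $X_i$.

To check this, put $D_k=Y_{ik}+\alpha X_i$. The values read in step 2 are $X_i/2+D_k$. Without errors, the new values are

$$X_i'=4X_i+\frac{4+1/P}{10}\sum_kD_k,\qquad D_k'=O\Big(\frac{\max_l|D_l|}{P}\Big). \tag{19}$$

Every machine instruction, after its zero test if it has one, multiplies all three $v_i$ by 4. An increment of $n_1$ then multiplies $v_1$ once more, while a decrement multiplies $v_0$ and $v_2$ once more. The second counter is symmetric. This gives a finite flow chart of tests and reads, with a halting node. Its size does not depend on $\delta$.

**States.** Let $\delta=n^{-4}$ for a large integer $n$. Besides the null bit and the register bits, take one bit for each node and each edge of the flow chart, and one *turn* bit. Take also twelve blocks of $n$ bits, each holding a number from 0 to $n$ in unary. Fix a path through all of $\{0,\dots,n\}^{12}$ that starts at the origin and moves by unit steps. It has at least $\delta^{-3}$ steps.

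An operation starts in the state where only its node bit is set. After its one or two firings, the appropriate edge is followed by this sequence of single flips:

1. Set the edge bit, clear the node bit, and clear the register bits that were set.
2. Run along the path, set the turn bit, and run back.
3. Set the next node bit, clear the turn bit, and clear the edge bit.

Each of these flips has its own *service timer*, with speed $-P$ in the one state where it acts.

The states described are distinct. Let $Q$ contain all of them except the starting state of the halting node. There are $12n+O(1)$ bits and $O(n^{12})$ states. A state is identified by the $O(1)$ bits outside the blocks, together with at most two bits of each block. So for large $n$ this is a timer automaton.

**The initial condition.** Let $v=\max v_i$ and $B_0=e^{1000v}$. Choose initial lags that give the registers their intended values. Let the smaller lag in each register, and the lag of each service timer, be $20v$. Give the holders weight $B_0$, the chargers weight $B_0^{1/2}$, and all clauses of timer $\tau$ weight $B_0e^{-\ell_\tau}$. Realize each weight, within a factor 1.01, by equal integers on the leaves of its expansion. These integers are computable from the input.

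Let $\mathcal U_0$ be the open set where all displacements from the first state are below $\delta$, and all expansion trees have $|\pi_l-1/L_m|<\zeta$. It depends neither on $\Lambda$ nor on the input. At each of its points, the trajectory is ready.

**The induction.** We claim that, for large $\Lambda$, Proposition 3 applies at every step and the machine is followed correctly.

Each instruction takes $O_\delta(1)$ steps, and so perturbs each register by $O_\delta(1)$. By (19), the $D_k$ remain $O_\delta(1)$, and each multiplication replaces $X_i$ by $4X_i+O_\delta(1)$. After $j$ instructions $v_0\ge4^j\Lambda$. Summing a geometric series gives

$$X_i=v_i\big(1+O_\delta(1/\Lambda)\big),\qquad Z_i=\frac{X_i-2X_0}{20}+O_\delta(j+1).$$

So $Z_i$ has the intended sign, and $|Z_i|\ge v_0/30$. Every value read lies between $\Lambda/3$ and $2v$, where $v$ now denotes the current $\max v_i$.

We also maintain that all register timers have lag at least $10v$ when an operation starts. Its first step then has length $S_0\ge10v/P$, and a timer being written to loses at most $2v$. Let $S_1,S_2,\dots$ be the lengths of the service steps that follow. In a long step of length $S$, a timer of speed 1 gains at least $S/2$. Therefore

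$$S_k\ge\frac{S_0+\dots+S_{k-1}}{2P}.$$

In particular, all steps have length at least $\Lambda/P^2$. A timer that has just fired is unarmed, so it has speed 1 in the following step. All the required lower bounds by $G$ thus hold when $\Lambda$ is large.

Since $(1+1/(2P))^{\delta^{-3}}\ge100P$, the service steps have total length at least $990v$. They raise the lags of all register timers above $40v$. As $v$ grows by at most a factor 4 in an operation, this restores the invariant.

It remains to justify (5). Step number $k$ starts with $B=B_k\ge e^kB_0/2$ and lasts at most $C_\delta\log B_k$. The weights of the expanded formula never decrease, so all $a_m\ge B_k^{\lambda_0}/C_\delta$ during this time. Hence

$$\int a_m^{-1/2}\,dt\le C_\delta\sum_kB_k^{-\lambda_0/2}\log B_k ,$$

which is below $\zeta$ for large $\Lambda$. Lemma 2 therefore applies throughout the run, and for one unit of time after halting.

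This proves assertions (i) and (ii) of the theorem for starting points in $\mathcal U_0$.

### I. Random initial conditions

We now add clauses that send most of the cube into $\mathcal U_0$ and then switch themselves off. Return to the original unit of time. Let $x_1,\dots,x_{N_0}$ be all the variables used so far. Choose a rational point $x^0$ in the interior of the cube, and $\varrho>0$, such that $\|x-x^0\|<\varrho$ implies $x\in\mathcal U_0$.

Add variables $\omega_1,\dots,\omega_{n'}$. For every $k$ and $i$, add

- the clause $\omega_kx_i$, with initial weight $A(1-x_i^0)$;
- the clause $\omega_k(1-x_i)$, with initial weight $Ax_i^0$.

Here $A$ is a computable integer of order $B_0^4$ that makes these weights integers. The all-FALSE assignment is still a solution.

Choose $n_0$ with $\exp(-5n_0/(64N_0))<\varrho/2$. Let $\mathcal U$ be the set of points where at least $n_0$ of the $\omega_k$ exceed $3/4$. Choose $n'$ so that $\mathcal U$ has relative volume at least $1-q$. The integer $\Lambda$ is chosen last. In this section, constants may depend on the whole formula, but not on $\Lambda$ or the input.

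We have $(1-x_i^0)x_i^2+x_i^0(1-x_i)^2\ge x_i^0(1-x_i^0)$, so (3) gives $\omega_k(t)\le e^{-At/C}$. Each new weight therefore increases by only $O(1)$ over all time. For $t\le A^{-1/2}$,

$$2\dot x_i=A|\omega|^2(x_i^0-x_i)+O(B_0),\qquad\frac d{dt}|\omega|^2\ge-2AN_0|\omega|^2 .$$

It follows that

$$|x_i(t)-x_i^0|\le\exp\Big(-\frac{|\omega(0)|^2-|\omega(t)|^2}{4N_0}\Big)+O(1/B_0).$$

Start in $\mathcal U$. While some $\omega_k>1/2$, every rounding violates a new clause. Once all $\omega_k\le1/2$, the quantity $|\omega|^2$ has lost at least $5n_0/16$. Then $x\in\mathcal U_0$, where every rounding violates a charger. This has happened by time $A^{-1/2}$, when the old weights have changed by at most a factor $\exp(A^{-1/2})$.

From then on, the new clauses exert a force at most $CAe^{-At/C}$, while the old weights are at most $CB_0e^t$. For large $\Lambda$, this force satisfies the bounds required of $\varphi$ in sect. A. So sect. H applies from time $A^{-1/2}$ onwards. Since also $\omega\to0$, the theorem follows. ∎

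**Proof of the corollary.** Take $q=0.01$ and a machine whose halting problem is undecidable. Replace the integer weights by repeated clauses. An algorithm as in (a) would decide halting. If (b) failed, the running time on halting inputs would have a computable bound, which would also decide halting.

For (c), use the formula of sect. H. Where an expansion has integer weight $a$ on its leaves, use instead $a$ separate trees with unit weights. No clause is then repeated. Start at a rational point with displacements below $\delta$ and with $\pi_l=1/L_m$ in all these trees. Their variables never move, and their weights stay equal. So (5) holds with $\chi_m=0$ and $\varphi=0$, and the trajectory finds a solution exactly when the machine halts. ∎
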